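# Gaussian Process Bandits in Polynomial Time: Lattice Hardness and a Nearly Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the regret bounds for Gaussian Process (GP) bandits can be attained in time polynomial in the dimension $D$, when the objective is a sample from a known, zero mean, stationary prior. Under the Learning With Errors (LWE) assumption, they cannot. There are smooth kernels with unit length scale and three-variable interactions for which the optimal regret is $\tilde O(D\sqrt n)$, while polynomial-time policies incur regret $nD^{1/2-o(1)}$ at every polynomial horizon $n$.

We then determine what efficient policies can achieve. For every stationary kernel whose root mean square frequency is at most $L$ and whose expected maximum is at least 1, a zooming algorithm finds a $1/\tilde O(\sqrt{\log L})$ fraction of the expected maximum. It uses $\mathrm{poly}(D,\log L)$ time and evaluations, whatever the information gain. Under LWE with subexponential modulus, this factor is optimal up to $\log^3D$, even for random Fourier feature approximations of the squared exponential kernel.

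## 1 Introduction

A policy seeks the maximum of $f$ on $\mathcal X=[-1,1]^D$ from observations $y_t=f(x_t)+\eta_t$, $t=1,\dots,n$. The noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed. The function $f$ is a zero mean GP with known covariance $K(x-x')$, where
$$K(z)=\int\cos\langle\omega,z\rangle\,\mu(d\omega),\qquad \int|\omega|^2\mu(d\omega)\le L^2,$$
for a probability measure $\mu$ and some $L\ge2$. Writing $V(K)=\mathbb E\max_{\mathcal X}f$, the expected cumulative regret is
$$\mathbb E\mathcal R_n=nV(K)-\mathbb E\sum_{t\le n}f(x_t).$$

With unlimited computation, Thompson sampling on a fine grid achieves
$$\mathbb E\mathcal R_n\le C\sqrt{n\gamma_nD\log(nDL)},\tag{1}$$
where $\gamma_n$ is the maximum information gain (Srinivas et al., 2012; Russo and Van Roy, 2014). The grid is exponentially large in $D$. We study how much of (1) survives when the running time must be polynomial.

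### 1.1 Prior work

Shekhar and Javidi (2017) raised two objections to algorithms of this kind. Each round requires a global auxiliary optimization, and $\gamma_n$ may be a poor measure of the difficulty of finding a maximizer. They proposed adaptive discretization in order to retain information-type regret at a cost that does not grow exponentially with $D$. Salgia et al. (2021) and Rando et al. (2022) developed this approach, and Mutný and Krause (2018) treated additive kernels with small disjoint groups of variables.

The known lower bounds for GP bandits are statistical (e.g., Scarlett et al., 2017; Ma and Scarlett, 2026). Computing an optimistic action can be NP-hard (Dani et al., 2008), but that does not exclude other policies. Worst-case hardness of nonconvex optimization does not answer the question either, since the prior may give negligible mass to hard functions. For spin glasses, which are GPs, Huang and Sellke (2021) proved sharp lower bounds against the restricted class of Lipschitz algorithms.

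Lattice assumptions give hardness against all efficient algorithms for several learning problems with a planted direction (Bruna et al., 2021; Song et al., 2021), and for perceptron and number partitioning problems (Vafa and Vaikuntanathan, 2025). In our hard instances $f$ has exactly the prior law, and it is linear in polynomially many known features.

We use several existing ideas:

- the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006);
- binary decomposition of LWE samples (Boneh et al., 2013);
- lossy LWE matrices (Peikert and Waters, 2008; Goldwasser et al., 2010);
- radial isotropic scaling (Barthe, 1998; Forster, 2002);
- Gaussian gradient estimates (Nesterov and Spokoiny, 2017);
- incremental optimization of spin glasses (Subag, 2021; El Alaoui et al., 2021).

### 1.2 Our contributions

- **The auxiliary optimization cannot be avoided.** Under LWE, no efficient policy has regret $\mathrm{poly}(D,\gamma_n)\,n^{1-c}$ for any $c>0$ (Theorem 1). To our knowledge this is the first such result for zero mean stationary priors.
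- **Almost all of the reward can be lost.** For random Fourier features of the squared exponential kernel with a small length scale $\ell$, the optimum is of order $\sqrt{D\log(1/\ell)}$. Efficient policies earn only $O(\sqrt{D\log D})$ per round (Theorem 2).
- **This loss is nearly the worst possible.** An efficient policy attains the resulting approximation factor, up to $\log^3D$, for all stationary kernels at once. Its guarantee does not involve $\gamma_n$ (Theorem 3).

### 1.3 Toy examples

Two one-dimensional examples illustrate the lower bounds.

**Example 1.** Let $f$ have frequencies $2\pi a_j$ with $a_j\in\mathbb Z$. Suppose we know each $a_jx^\circ \bmod 1$ approximately, but not $x^\circ$. Rotating the Fourier coefficients of $f$ by these phases gives another exact sample from the prior, and this sample is close to $f(\cdot+x^\circ)$. Subtracting the two maximizers reveals $x^\circ$. An optimizer for typical samples therefore solves arbitrary noisy modular equations.

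**Example 2.** Take many frequencies in $[L/2,L]$. If they are generic, $f$ has about $L$ nearly independent peaks, and its maximum is of order $\sqrt{\log L}$. If they are all multiples of $L/100$, the peaks repeat and the maximum is $O(1)$. In high dimension, LWE makes analogues of these two cases indistinguishable. An efficient policy then earns no more in the first case than is available in the second.

Section 2 fixes the assumptions. Section 3 proves the lower bounds, Section 4 presents the algorithm, and Section 5 discusses the consequences. Section 6 contains two technical results, and the Appendix completes the proof of Theorem 3.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$, and $\mathrm e(t)=e^{2\pi it}$. The constants $c,C>0$ may change from line to line. Throughout, $D$ is sufficiently large.

The canonical metric $\rho(x,x')=(\mathbb E(f(x)-f(x'))^2)^{1/2}$ is at most $L|x-x'|$. We use the inequalities of Dudley, Sudakov and Sudakov–Fernique, and Gaussian concentration (Vershynin, 2018). In particular, a zero mean Gaussian field with variance at most 1 and $\rho\le L|x-x'|$ satisfies
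$$\Big(\mathbb E\sup_{[-t,t]^D}|f|^4\Big)^{1/4}\le C\sqrt{D\log(tDL)},\qquad t\ge1.\tag{2}$$

**Definition 1.** A kernel has *finite spectrum* if $K(z)=\frac1m\sum_{j\le m}\cos(2\pi\langle a_j,z\rangle)$. It is *local* if each $a_j\in\{0,\pm1\}^D$ has between one and three nonzero entries, and each coordinate occurs in at most three of the $a_j$.

For a kernel with finite spectrum, $f=F_g/\sqrt m$, where
$$F_g(x)=\mathrm{Re}\sum_j g_j\,\mathrm e(\langle a_j,x\rangle)$$
and the real and imaginary parts of the $g_j$ are i.i.d. $N(0,1)$. Hence $|f|\le|g|$, $\mathbb E|g|^2=2m$, and $\gamma_n\le m\log(1+n/\sigma^2)$.

**Definition 2.** A policy is *efficient* if, given $n$ and the list $(a_j)$, it runs in randomized time polynomial in $n$ and the size of the list.

Real numbers are represented to polynomially many bits. We suppress the exponentially small errors that this causes.

**Definition 3.** The problem $\mathrm{LWE}(d,q)$ is to distinguish between two sources of independent samples $(u,v)\in\mathbb Z_q^d\times\mathbb R/q\mathbb Z$. The first is uniform. In the second, $u$ is uniform and $v=\langle u,s\rangle+e$, where $e\sim N(0,d)$ and a uniform secret $s\in\mathbb Z_q^d$ is shared by all samples.

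We use two standard assumptions.

- **A1.** For polynomially bounded $q$, circuits of size $\mathrm{poly}(d)$ have advantage $d^{-\omega(1)}$.
- **A2.** For some $\beta\in(0,1)$, the same holds for all $q\le2^{d^\beta}$.

These assumptions are supported by reductions from worst-case lattice problems (Regev, 2009; Brakerski et al., 2013; Peikert et al., 2017).

## 3 Lower bounds for efficient policies

### 3.1 Local kernels

A local kernel has $m\le3D$. Thus (1) gives regret $\tilde O(D\sqrt n)$, and playing a fixed point gives regret at most $n\sqrt{6D}$. Efficient policies can barely improve on the latter.

**Theorem 1.** *Assume A1. Fix $\epsilon\in(0,1/2)$, an efficient policy, and a polynomially bounded horizon $n=n(D)$. For every sufficiently large $D$ there is a local kernel for which*
$$\mathbb E\mathcal R_n\ge nD^{1/2-\epsilon}.$$

We first make Example 1 quantitative.

**Lemma 1.** *Let $a_1,\dots,a_m$ be integer vectors, and let a randomized map $\mathcal A$ satisfy $\mathbb E[\max F_g-F_g(\mathcal A(g))]\le\tau$. Suppose $\|\langle a_j,x^\circ\rangle-\theta_j\|\le\eta$ for all $j$ and some $x^\circ$. Put $g_j'=g_j\mathrm e(\theta_j)$ and $w=\mathcal A(g)-\mathcal A(g')$. Then for any $\varepsilon,\delta>0$,*
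$$\Pr\Big(\max_j\|\langle a_j,w\rangle-\theta_j\|>\delta+\eta\Big)\le\frac{2\tau+16m\eta}{\varepsilon}+\frac{16m\varepsilon}{\delta^2}.$$

*Proof.* The vector $g'$ has the same law as $g$, and
$$\mathbb E\sup_x|F_{g'}(x)-F_g(x+x^\circ)|\le2\pi\eta\sum_j\mathbb E|g_j|\le8m\eta.$$
So $\mathcal A(g)$ and $\mathcal A(g')+x^\circ$ have expected suboptimality for $F_g$ at most $\tau$ and $\tau+16m\eta$, respectively. By Markov's inequality, both are $\varepsilon$-optimal except with probability $(2\tau+16m\eta)/\varepsilon$.

Now $F_g(x)$ is a standard Gaussian linear form in the $2m$ real coordinates of $(\mathrm e(\langle a_j,x\rangle))_j$. If $\|t-t'\|\ge\delta$, then the real or imaginary parts of $\mathrm e(t)$ and $\mathrm e(t')$ differ by at least $\delta$. By Proposition 1 in Section 6, except with probability $16m\varepsilon/\delta^2$, all $\varepsilon$-optimal points $x,x'$ satisfy $\max_j\|\langle a_j,x-x'\rangle\|<\delta$. Apply this with $x-x'=w-x^\circ$. ∎

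*Proof of Theorem 1.* Suppose that for infinitely many $D$ the policy has smaller regret on every local kernel. Let $d=\lfloor D^{\epsilon/20}\rfloor$, let $q$ be the power of two in $[d^{16},2d^{16})$, and put $N=d\log_2q$. Take $2N$ samples $(u_j,v_j)$ of $\mathrm{LWE}(d,q)$. Let $U_j\in\{0,1\}^N$ list the binary digits of $u_j$.

**A local system.** Consider the following equations modulo 1, in variables $y_{i,j}$ and $z_{i,j}$:
$$
\begin{aligned}
y_{i,j+1}-y_{i,j}&=0 &&(1\le i\le N,\ 1\le j<2N),\\
z_{i,j}-z_{i-1,j}-U_{j,i}\,y_{i,j}&=0 &&(1\le i\le N,\ 1\le j\le2N),\\
z_{0,j}=0,\qquad z_{N,j}&=v_j/q &&(1\le j\le2N).
\end{aligned}\tag{3}
$$
The left sides define a local kernel with $D_0\le7N^2$ coordinates and $m_0\le7N^2$ frequencies.

Suppose the samples have a secret $s$. If $i$ indexes the digit of weight $2^l$ in coordinate $k$, set $y_{i,j}=2^ls_k/q$, and let the $z_{i,j}$ be the partial sums. With probability $1-o(1)$, this solves (3) with every error at most $d/q\le N^{-14}$.

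Suppose instead that the samples are uniform. A solution of (3) with errors at most $2N^{-4}$ would give $y=(y_{i,1})_i$ with $\|\langle U_j,y\rangle-v_j/q\|\le10N^{-2}$ for all $j$. Rounding $y$ to multiples of $N^{-3}$ adds at most $N^{-2}$. By a union bound, such a solution exists with probability at most
$$N^{3N}(22N^{-2})^{2N}=o(1).$$

**From the policy to an optimizer.** Place $J=\lfloor D/D_0\rfloor$ copies of these frequencies on disjoint blocks of coordinates. The resulting kernel is local, and $f$ is $(Jm_0)^{-1/2}$ times a sum of $J$ independent copies of $F_g$. By periodicity, its maximum on $\mathcal X$ is its global maximum.

Given $g$, define $\mathcal A(g)$ as follows. Put $g$ in a uniformly random block, draw the other blocks from the prior, and simulate the policy. Return the chosen block of $x_t$ for a uniformly random $t\le n$. The chosen block is independent of $f$, so
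$$\tau\le\frac{\sqrt{Jm_0}}{J}D^{1/2-\epsilon}\le10N^2D^{-\epsilon}\le N^{-12}.$$

**The distinguisher.** Compute $w$ as in Lemma 1, with $\theta$ the right side of (3). Accept if $w$ solves (3) with errors at most $2N^{-4}$. Uniform samples are accepted with probability $o(1)$. Lemma 1 with $\eta=N^{-14}$, $\varepsilon=N^{-11}$ and $\delta=N^{-4}$ shows that samples with a secret are accepted with probability $1-o(1)$. The running time is polynomial in $d$, contradicting A1. ∎

### 3.2 Random Fourier features

Let $K_{m,\ell}$ be the random kernel with $m$ i.i.d. frequencies $2\pi a_j\sim N(0,\ell^{-2}I)$. This is the approximation of Rahimi and Recht (2007) to $\exp(-|z|^2/2\ell^2)$. Write $\bar f_n=\frac1n\sum_tf(x_t)$.

**Theorem 2.** *Fix an efficient policy and polynomially bounded $m$ and $n$. In both parts below, $\mathbb E\bar f_n$ includes the average over the frequencies.*

*(a) Let $b=\log(1/\ell)\ge3\log D$ and $m\ge200Db$. Assume either A1 and $b=O(\log D)$, or A2 and $b\le D^{\beta/2}/2$. Then $V(K_{m,\ell})\ge c\sqrt{Db}$ with probability at least $1-e^{-D}$, whereas*
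$$\mathbb E\bar f_n\le C\sqrt{D\log D}$$
*for all large $D$. The constants $c,C$ are absolute.*

*(b) Replace $\mathcal X$ by $\{0,1\}^D$, and let $\ell=1/\log D$ and $m\ge200D$. Then $V(K_{m,\ell})\ge c\sqrt D$ with probability at least $1-e^{-D}$. Under A1, $\mathbb E\bar f_n\le D^\epsilon$ for every fixed $\epsilon\in(0,1/2)$ and all large $D$.*

*Proof.* For $|z|\ge\ell$ we have $\mathbb EK_{m,\ell}(z)\le e^{-1/2}$. Hoeffding's inequality gives $K_{m,\ell}(z)\le0.8$ except with probability $e^{-m/60}$. Take a union bound over the differences of points of $\ell\mathbb Z^D\cap\mathcal X$, or of $\{0,1\}^D$. Sudakov's inequality then gives both lower bounds on $V$.

For the upper bounds we use $D$ independent secrets, the columns of $\mathbf S\in\mathbb Z_q^{d\times D}$. The samples
$$v_j=\mathbf S^\top u_j+e_j \pmod q,\qquad j\le m,\tag{4}$$
are indistinguishable from uniform. Indeed, replacing their coordinates by uniform ones one at a time loses a factor of at most $D$ in the advantage.

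**Part (a).** Put $d=\lfloor\sqrt D\rfloor$, $A=1/(2\pi\ell)$ and $q=\lfloor A/D\rfloor$. The relevant assumption applies to $(d,q)$, and $q^d\le e^D$. Given $v_j$, draw $a_j$ from $N(0,A^2I)$ conditioned on $a_j\equiv v_j\pmod q$. This takes polynomial time, coordinate by coordinate. Draw $g$, simulate the policy, and compute $\bar f_n$.

By Poisson summation, $N(0,A^2)$ modulo $q$ is within $e^{-cD^2}$ of uniform in total variation. So if the $v_j$ are uniform, the simulation is within $mDe^{-cD^2}$ of the experiment in the theorem.

Now suppose (4) holds. Write $x=(z+y)/q$ with $z=\lfloor qx\rfloor\in\mathbb Z^D$ and $y\in[0,1)^D$. Then
$$\langle a_j,x\rangle\equiv\frac{\langle u_j,\mathbf Sz\rangle}{q}+\Big\langle e_j,\frac zq\Big\rangle+\Big\langle\frac{a_j}{q},y\Big\rangle\pmod1.\tag{5}$$
Except with probability $e^{-cD}$, all entries of $e_j$ and $a_j/q$ are at most $2D^2$ in absolute value.

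Fix one of the $q^d$ values of $\mathbf Sz\bmod q$, and treat $(z/q,y)$ in (5) as a free variable in $[-1,1]^{2D}$. This gives a Gaussian field with variance 1 whose canonical metric is $D^{O(1)}$-Lipschitz. By (2), Gaussian concentration, and a union bound over the $q^d$ values,
$$\max_{\mathcal X}f\le T:=C\sqrt{D\log D}$$
except with probability $e^{-cD}$.

If $\mathbb E\bar f_n\ge2T$ in the true experiment, then $\mathbb E[\bar f_n\mathbf 1\{\bar f_n>T\}]\ge T$. Since $\mathbb E\bar f_n^2\le2m$, Cauchy–Schwarz gives $\Pr(\bar f_n>T)\ge T^2/(2m)$. The test $\bar f_n>T$ would then distinguish (4) from uniform with inverse polynomial advantage. Hence $\mathbb E\bar f_n<2T$ for all large $D$.

**Part (b).** Put $d=\lfloor D^\epsilon\rfloor$ and $q=D^4$, and condition instead on $a_j\equiv v_j/q\pmod1$. For uniform $v_j$ the total variation error is at most $CmDe^{-1/(2\ell^2)}=D^{-\omega(1)}$. Under (4), every $x\in\{0,1\}^D$ satisfies
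$$\langle a_j,x\rangle\equiv\langle u_j,\mathbf Sx\rangle/q+\langle e_j,x\rangle/q\pmod 1.$$
With probability $1-e^{-cD}$, the last term is at most $D^{-2}$ in absolute value for all $j$ and $x$. Removing it changes each $f(x)$ by a Gaussian variable of standard deviation at most $2\pi D^{-2}$. What remains takes at most $q^d$ values, each standard Gaussian. So $\max f\le C\sqrt{d\log q}$ with probability $1-D^{-\omega(1)}$. Conclude as in (a), with $T=D^\epsilon/2$. ∎

## 4 Algorithm for stationary GP bandits

### 4.1 General approach

The algorithm follows a single sequence of shrinking ellipsoids. At each scale it estimates a smoothed gradient and takes one step. Well separated scales see almost disjoint bands of frequencies, so their gains add. The main difficulty is to choose the shape of the ellipsoids for an arbitrary $\mu$.

Put $\Lambda=\log(DL)$, $B=D\Lambda$ and $\varepsilon=B^{-3}$. For a matrix $S\succeq0$ define
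$$\Psi_\mu(S)=\int\frac{S^{1/2}\omega\omega^\top S^{1/2}}{1+\omega^\top S\omega}\,\mu(d\omega),\qquad W_\mu(S)=\operatorname{tr}\Psi_\mu(S)^{1/2}.$$

**Lemma 2.** *If $V(K)\ge1$, then $\mathrm{poly}(B)$ time and samples from $\mu$ suffice to compute $S\succeq0$ with all $S_{ii}\le1$ such that, with probability $1-O(\varepsilon)$,*
$$W_\mu(S)\ge\frac{V(K)}{C\sqrt\Lambda\log D}.$$

The proof is in Appendix A.1 and rests on Proposition 2.

### 4.2 Zooming algorithm

Let $\kappa^{-2}$ and the integer $h$ be sufficiently large multiples of $\log B$. Let $k_{\max}$ be a sufficiently large multiple of $\Lambda$, and $N_0$ a sufficiently large power of $B$. Let $\Pi$ denote projection onto $\mathcal X$. Given $S$, put
$$R_k=\kappa2^{-k}S^{1/2},\qquad\nu_k=R_k\omega,\qquad M_k=\int\nu_k\nu_k^\top e^{-|\nu_k|^2}\mu(d\omega).$$

**Algorithm 1.**

1. Compute $S$ by Lemma 2. For each $k\le k_{\max}$, estimate $M_k$ by an average $\hat M_k$ over $N_0$ fresh frequencies. Set $Q_k=(\hat M_k+2\varepsilon^2I)^{-1/2}$.
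2. Set $x=0$ and draw $k_0$ uniformly from $\{0,\dots,h-1\}$.
3. For each $k\in\mathcal I=\{k_0,k_0+h,\dots\}\cap[0,k_{\max}]$, in increasing order:
   - *Evaluate.* Draw $\xi_1,\dots,\xi_{N_0}\sim N(0,I)$ and observe $y_i$ at $\Pi(x+R_k\xi_i)$. Set $\hat Z_k=N_0^{-1}\sum_iy_i\xi_i$.
   - *Refine.* Draw $\zeta_k\sim N(0,I)$ and set $x\leftarrow x+\frac12R_kQ_k(\hat Z_k+\varepsilon\zeta_k)$.
4. Play $\hat x=\Pi(x)$ in all remaining rounds.

### 4.3 Analysis of Algorithm 1

Condition on $S$, $k_0$ and the $\hat M_k$. By Hoeffding's inequality, with probability $1-O(\varepsilon)$,
$$\|\hat M_k-M_k\|_{\rm op}\le\varepsilon^2\quad\text{for all }k\le k_{\max}.\tag{6}$$

The bands $\Omega_k=\{\omega:2^{-h/2}\le|\nu_k|<2^{h/2}\}$, $k\in\mathcal I$, are disjoint. Restricting $\mu$ to them splits $f$, viewed on all of $\mathbb R^D$, into independent stationary fields $f_k$ and an independent remainder. Define the *ideal run* by replacing $\hat Z_k$ in Algorithm 1 with
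$$Z_k^\circ(x)=\mathbb E_\xi[\xi f_k(x+R_k\xi)],\qquad \xi\sim N(0,I).$$

**Lemma 3.** *Under (6), every iterate of the ideal run is a zero mean Gaussian vector with coordinate variances at most $\kappa^2$. Its final iterate $x^\circ$ satisfies*
$$\mathbb Ef(x^\circ)\ge\sum_{k\in\mathcal I}\Big(\tfrac12\operatorname{tr}M_k^{1/2}-D\varepsilon\Big).$$

*Proof.* Let $x_k$ be the position before level $k$. It depends only on earlier bands and earlier $\zeta$'s. By stationarity, the shifted fields $f_k(x_k+\cdot)$ are therefore independent, with the same laws as the $f_k$. So the steps are independent Gaussian vectors.

The covariance of $Z_k^\circ(x_k)$ is $M_k^\circ=\int_{\Omega_k}\nu_k\nu_k^\top e^{-|\nu_k|^2}d\mu$. Outside $\Omega_k$ we have $|\nu_k|^2e^{-|\nu_k|^2}\le2^{-h}\le\varepsilon^2$. Together with (6), this gives
$$M_k^\circ+\varepsilon^2I\preceq M_k+\varepsilon^2I\preceq Q_k^{-2}\preceq M_k^\circ+4\varepsilon^2I.\tag{7}$$
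Thus each $Q_k(Z_k^\circ+\varepsilon\zeta_k)$ has covariance at most $I$. Summing a geometric series proves the first assertion. It also shows that $x^\circ=x_k+R_kv$, where $v\sim N(0,\Gamma)$ and $0\prec\Gamma\preceq I$.

The field $\phi(y)=f_k(x_k+R_ky)$ is jointly Gaussian with $v$, and
$$\psi(y):=\operatorname{Cov}(v,\phi(y))=\tfrac12Q_k\int_{\Omega_k}\nu_k\sin\langle\nu_k,y\rangle\,e^{-|\nu_k|^2/2}d\mu.$$
The field $\phi(y)-\langle\psi(y),\Gamma^{-1}v\rangle$ has mean zero and is independent of $v$. Gaussian integration by parts now gives
$$\mathbb E\phi(v)=\mathbb E\operatorname{div}\psi(v)=\tfrac12\int_{\Omega_k}\nu_k^\top Q_k\nu_k\,e^{-(|\nu_k|^2+\nu_k^\top\Gamma\nu_k)/2}d\mu\ge\tfrac12\operatorname{tr}(Q_kM_k^\circ).$$

By (7), $Q_k\succeq(M_k^\circ+4\varepsilon^2I)^{-1/2}$. Since $t/\sqrt{t+4\varepsilon^2}\ge\sqrt{t+4\varepsilon^2}-2\varepsilon$ for $t\ge0$, another use of (7) gives
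$$\operatorname{tr}(Q_kM_k^\circ)\ge\operatorname{tr}M_k^{1/2}-2D\varepsilon.$$
Sum over $k$. The remainder field is independent of $x^\circ$ and contributes zero. ∎

**Theorem 3.** *For every stationary kernel with $\int|\omega|^2d\mu\le L^2$ and $V(K)\ge1$, Algorithm 1 computes $\hat x$ using $\mathrm{poly}(D,\log L)$ time, evaluations and samples from $\mu$, and*
$$\mathbb Ef(\hat x)\ge\frac{V(K)}{\alpha},\qquad\alpha=C\sqrt{\log(DL)}\,\log^{5/2}\big(D\log(DL)\big).$$
*Consequently $\mathbb E\sum_{t\le n}f(x_t)\ge nV(K)/\alpha-\mathrm{poly}(D,\log L)$ for all $n$.*

The proof is in Appendix A.2.

## 5 Discussion

### 5.1 The price of efficiency

**Corollary 1.** *Assume A2, and let $D^4\le L\le\exp(D^{\beta/2}/2)$. Suppose that, for some $c_0>0$, an efficient policy has expected total reward at least*
$$nV(K)/\alpha-\mathrm{poly}(D,\gamma_n)\,n^{1-c_0}$$
*on all finite-spectrum kernels covered by Theorem 3. Then $\alpha\ge c\sqrt{\log L/\log D}$ for all large $D$.*

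*Proof.* Apply Theorem 2(a) with $\ell=2\sqrt D/L$ and $m=\lceil200Db\rceil$, so that $b\ge\frac12\log L$. The kernel satisfies the hypotheses of Theorem 3 except with probability $e^{-cD}$. On the exceptional event, the expected reward per round is at least $-\sqrt{2m}$. Taking $n$ to be a large power of $D$ gives $c\sqrt{Db}/\alpha-1\le C\sqrt{D\log D}$. ∎

In this range, the best efficient approximation factor is thus $\sqrt{\log L}$ up to powers of $\log D$. For polynomially bounded $L$, Theorem 3 gives the factor $O(\log^3D)$, while under A1 no constant factor works for all polynomials. Theorem 2(b) shows that Theorem 3 does not extend to the vertices of the cube.

### 5.2 Consequences for adaptive discretization

Local kernels belong to the class $\mathcal K$ of Shekhar and Javidi (2017). Under A1, the factors hidden in their information-type regret bound and in their $O(n^4\log n)$ running time therefore cannot both be polynomial in $D$. Their operation count allows $h_{\max}$ refinements between consecutive evaluations, but $h_{\max}$ limits only the depth of a branch, not the number of branches refined. Theorem 1 shows that no other refinement rule can remove this difficulty.

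The results also support their reservations about $\gamma_n$. Algorithm 1 does not need a small information gain. By Corollary 1, having one improves the worst-case approximation factor by at most $O(\log^3D)$.

## 6 Technical Results

The first result is a Gaussian form of the isolation lemma.

**Proposition 1.** *Let $T\subset[-1,1]^k$ be compact and $g\sim N(0,I_k)$. The probability that two $\varepsilon$-maximizers of $\langle g,\cdot\rangle$ on $T$ differ by at least $\delta$ in some coordinate is at most $8k\varepsilon/\delta^2$.*

*Proof.* Let $M(g)=\max_{t\in T}\langle g,t\rangle$ and $a=4\varepsilon/\delta$. By convexity,
$$\Delta_i=M(g+a\mathbf e_i)+M(g-a\mathbf e_i)-2M(g)\ge0.$$
If two $\varepsilon$-maximizers differ by at least $\delta$ in coordinate $i$, then $\Delta_i\ge a\delta-2\varepsilon=2\varepsilon$. The second derivative of $u\mapsto\mathbb EM(g+u\mathbf e_i)$ is $\mathbb E[g_i\,\partial_iM(g+u\mathbf e_i)]\le1$, so $\mathbb E\Delta_i\le a^2$. Apply Markov's inequality and sum over $i$. ∎

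The second result finds the shape $S$. One convex program yields both a candidate shape and a covering of $\mathcal X$, so if all candidates are poor, then $V(K)$ is small.

**Proposition 2.** *Let $\mu$ be uniform on $\omega_1,\dots,\omega_m$, with $\int|\omega|^2d\mu\le(L/\varepsilon)^2$ and $V(K)\ge1/2$. In time $\mathrm{poly}(m,B)$ one can compute $S\succeq0$ with all $S_{ii}\le1$ and*
$$V(K)\le C\sqrt\Lambda\,\log D\cdot W_\mu(S).$$

*Proof.* **Step 1: scaling.** Let $\lambda\in[B^{-5},B^2]$ be a power of two. For positive weights $c_j,p_i$, write
$$H=\sum_jc_j\omega_j\omega_j^\top,\quad P=\operatorname{diag}(p),\quad\Sigma=(P+H)^{-1},\quad w_j=\omega_j^\top\Sigma\omega_j.$$
We find weights satisfying
$$\tfrac12\le m\lambda c_j(1+w_j)\le2,\qquad1+\tfrac1{2D}\le p_i(1+\Sigma_{ii})\le1+\tfrac2D.\tag{8}$$
To do so, minimize
$$\log\det(P+H)+\sum_j\Big(c_j-\frac{\log c_j}{m\lambda}\Big)+\sum_i\Big(p_i-\big(1+\tfrac1D\big)\log p_i\Big).$$
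This is convex in $(\log c,\log p)$ by the Cauchy–Binet formula. It is coercive because $\det(P+H)\ge\prod_ip_i$. Its gradient in these variables has entries $c_j(1+w_j)-1/(m\lambda)$ and $p_i(1+\Sigma_{ii})-1-1/D$.

Since $\Sigma\preceq P^{-1}$, we always have $p_i\Sigma_{ii}\le1$. The minimizer therefore satisfies
$$1/D\le p_i\le2,\qquad(1+D|\omega_j|^2)^{-1}\le m\lambda c_j\le1.$$
In logarithmic coordinates this box has polynomial diameter, and the Hessian is $O(1+1/\lambda)$ near it. The ellipsoid method finds, in polynomial time, a point whose gradient is small enough for (8).

Put $r=r_\lambda=\operatorname{tr}(\Sigma H)=D-\operatorname{tr}(\Sigma P)$. Then (8) implies
$$r\le D,\qquad\lambda r\le2,\qquad p_i\ge\tfrac1{2D},\qquad\operatorname{tr}P\le r+2.$$

**Step 2: a shape.** Let $S_\lambda=\Sigma H\Sigma=\Sigma-\Sigma P\Sigma\preceq\Sigma$. By (8),
$$(S_\lambda)_{ii}\le\Sigma_{ii}(1-p_i\Sigma_{ii})\le\Sigma_{ii}p_i\le1.$$
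Also $\Psi_\mu(S_\lambda)\succeq\frac\lambda2S_\lambda^{1/2}HS_\lambda^{1/2}$. The matrix $S_\lambda^{1/2}HS_\lambda^{1/2}$ has the same eigenvalues as $H^{1/2}S_\lambda H^{1/2}=(H^{1/2}\Sigma H^{1/2})^2$. Hence
$$W_\mu(S_\lambda)\ge r_\lambda\sqrt{\lambda/2}.\tag{9}$$

**Step 3: a covering.** Let $z=x-x'$. Separating the frequencies with $w_j>1$ from the others and using (8),
$$\rho(x,x')^2\le\frac1m\sum_j\min\{4,\langle\omega_j,z\rangle^2\}\le16\lambda r+4\lambda z^\top Hz.$$
The set $P^{1/2}\mathcal X$ lies in a ball of radius $\sqrt{r+2}$. The eigenvalues $\chi_i$ of $P^{-1/2}HP^{-1/2}$ satisfy $\sum_i\chi_i/(1+\chi_i)=r$, so at most $\lfloor2r\rfloor$ of them exceed 1. All are at most $\chi=4DL^2/(\varepsilon^2\lambda)$, and $\log\chi\le C\Lambda$.

Project the ball onto the eigenvectors with $\chi_i>1$. Partition the projection into at most $(3\sqrt\chi)^{\lfloor2r\rfloor}$ cells of diameter at most $2\sqrt{(r+2)/\chi}$. Two points whose projections share a cell have $z^\top Hz\le8(r+2)$. So the $\rho$-covering numbers of $\mathcal X$ obey
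$$\log\mathcal N\big(8\sqrt{\lambda(r_\lambda+1)}\big)\le C\Lambda\lfloor2r_\lambda\rfloor.\tag{10}$$

**Step 4: chaining.** Let $G=\max\{1/B,\ \max_\lambda r_\lambda\sqrt\lambda\}$, which is at most $\sqrt{2D}$. Fix a large absolute constant $C_1$. For $G/\sqrt D\le t\le C_1G$, take the largest power of two satisfying
$$\lambda\le\min\{t^4/(128G)^2,\ t^2/128\}.$$
This $\lambda$ lies in the permitted range. It satisfies $64\lambda(r_\lambda+1)\le t^2$ and $r_\lambda\le C\max\{G^2/t^2,\,G/t\}$. By (10), $\mathcal N(C_1G)=1$ and $\log\mathcal N(t)\le C\Lambda G^2/t^2$ on this interval.

For smaller $t$, a uniform grid gives $\log\mathcal N(t)\le D\log(CDL/(\varepsilon t))$. Dudley's inequality yields
$$V(K)\le C\int_0^{C_1G}\sqrt{\log\mathcal N(t)}\,dt\le CG\sqrt\Lambda\log D.$$
Since $V(K)\ge1/2$, this excludes $G=1/B$. Return the $S_\lambda$ that maximizes $r_\lambda\sqrt\lambda$, and apply (9). ∎

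## 7 Conclusion

Under LWE, information-type regret bounds cannot be attained in time polynomial in the dimension, even on average over a smooth stationary prior. Adaptive refinement does achieve the best possible approximation factor, up to powers of $\log D$.

Our lower bounds concern policies that receive the kernel as input. They do not establish computational hardness for the exact isotropic squared exponential kernel. That case, and the remaining gap of $\log^3D$, are left open.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 2

Draw $m$ frequencies from $\mu$, where $m$ is a large power of $B$. Let $\hat\mu$ be their empirical measure and $\hat K$ its kernel. By Markov's inequality, $\int|\omega|^2d\hat\mu\le(L/\varepsilon)^2$ except with probability $\varepsilon^2$. If this fails, return $S=I$.

Let $\mathcal G\subset\mathcal X$ be a grid of spacing $(DL)^{-3}$. Then $\log|\mathcal G|\le CB$, and Dudley's bound on the modulus of continuity gives $\mathbb E\max_{\mathcal G}f\ge V(K)-1/4$. By Hoeffding's inequality, $|\hat K-K|\le\varepsilon$ on $\mathcal G-\mathcal G$ except with probability $\varepsilon$.

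Add independent $N(0,\varepsilon)$ variables to a $\hat K$-sample on $\mathcal G$. Its increments then dominate those of $f$, so Sudakov–Fernique gives
$$V(\hat K)\ge V(K)-\tfrac14-\sqrt{2\varepsilon\log|\mathcal G|}\ge V(K)/2.$$

The map $\nu\mapsto\nu\nu^\top/(1+|\nu|^2)$ is bounded and Lipschitz. Thus $\Psi_\mu$ and $\Psi_{\hat\mu}$ are $CL/\varepsilon$-Lipschitz functions of $S^{1/2}$, whose norm is at most $\sqrt D$ when all $S_{ii}\le1$. Hoeffding's inequality on a net of size $e^{CD^2\Lambda}$ shows that, except with probability $\varepsilon$,
$$\|\Psi_\mu(S)-\Psi_{\hat\mu}(S)\|_{\rm op}\le\varepsilon^2$$
for all such $S$. Hence $|W_\mu(S)-W_{\hat\mu}(S)|\le D\varepsilon$. Apply Proposition 2 to $\hat\mu$. The error $D\varepsilon$ is absorbed because $V(K)\ge1$. ∎

### A.2 Proof of Theorem 3

Condition as in Section 4.3 and assume (6). We couple the real and ideal runs.

Let $Y=\sup_{x\in\mathbb R^D}|f(x)|/(1+|x|_\infty)$. Summing (2) over dyadic cubes gives $(\mathbb EY^4)^{1/4}\le C\sqrt B$. Given the band fields, the remainder, and a position $x\in\frac12\mathcal X$, the difference $\hat Z_k-Z_k^\circ(x)$ has three parts.

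1. **Sampling error.** Its conditional mean square is at most $D(4Y^2+\sigma^2)/N_0$.
2. **Projection bias.** A query is projected only if $|R_k\xi|_\infty>1/2$, which has probability at most $2De^{-1/(8\kappa^2)}$. By Cauchy–Schwarz, the bias is at most $CYDe^{-1/(16\kappa^2)}$.
3. **Other frequencies.** Coordinate $i$ of $\mathbb E_\xi[\xi(f-f_k)(x+R_k\xi)]$ is a stationary field in $x$, with spectral measure
$$\nu_{k,i}^2e^{-|\nu_k|^2}\mathbf 1_{\Omega_k^c}\,d\mu\le2^{-h}d\mu.$$
By (2), the expected supremum over $\mathcal X$ of the norm of this vector is at most $CD2^{-h/2}\sqrt B$.

These bounds are uniform in $x$. By the choice of $N_0$, $\kappa$ and $h$, the expected total error at each level is at most $\varepsilon^4$.

The laws $N(a,\varepsilon^2I)$ and $N(a',\varepsilon^2I)$ are within $|a-a'|/\varepsilon$ in total variation. We may therefore couple the runs level by level, conditionally on the fields. By Lemma 3, the ideal run stays in $\frac12\mathcal X$ except with probability $\varepsilon^3$. There are $O(\Lambda)$ levels, so
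$$\Pr(\hat x\ne x^\circ)\le C\Lambda\varepsilon^3\le\varepsilon^2.$$
Both $f(\hat x)$ and $f(x^\circ)$ have second moment $O(B)$, by the bound on $Y$ and Lemma 3. Hence
$$\mathbb Ef(\hat x)\ge\mathbb Ef(x^\circ)-C\varepsilon\sqrt B.$$

Now average Lemma 3 over $k_0$. Each level $k\le k_{\max}$ is used with probability $1/h$. Since $\operatorname{tr}M_k^{1/2}\le2^{-k}DL$, the levels above $k_{\max}$ contribute at most $\varepsilon$ in total. Thus
$$\mathbb Ef(\hat x)\ge\frac1{2h}\sum_{k\ge0}\operatorname{tr}M_k^{1/2}-CB\varepsilon.$$

For $t\ge0$ we have $\sum_{k\ge0}4^{-k}e^{-4^{-k}t}\ge c/(1+t)$. Therefore $\sum_kM_k\succeq c\kappa^2\Psi_\mu(S)$. The function $M\mapsto\operatorname{tr}M^{1/2}$ is monotone and subadditive on positive semidefinite matrices, so
$$\mathbb Ef(\hat x)\ge\frac{c\kappa}{h}W_\mu(S)-CB\varepsilon.$$

Insert Lemma 2. Its failure, or that of (6), costs $O(\varepsilon\sqrt B)$ in expectation. Since $\kappa/h\asymp\log^{-3/2}B$,
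$$\mathbb Ef(\hat x)\ge\frac{cV(K)}{\sqrt\Lambda\,\log^{5/2}B}-CB^{-2}.$$
The last term is absorbed because $V(K)\ge1$. Finally, there are $\mathrm{poly}(B)$ exploration rounds, each with expected reward at least $-C\sqrt B$. This gives the cumulative bound. ∎
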